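# Identifying Latent Aggregative Games without a Witness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Garg and Jaakkola that $\ell_1$-regularized estimation recovers the signed neighborhoods of a one-shot latent aggregative game. The proof applies directly to any minimizer. It needs no oracle problem, no localization of the estimator, and no perturbation bound for the Hessian. Instead, one global inequality for the sigmoid turns the optimality conditions into a linear inequality that controls the Taylor remainder. The argument improves the constants and removes the maximum eigenvalue assumption. The original statement omits an upper limit on the regularization parameter that its proof uses. We show that the statement is false without such a limit, and prove it under a more generous one.

## 1 Introduction

Latent aggregative games (LAGs) [1, 2] model outcomes such as votes through players who react to weighted sums of the strategies of other players. The principal statistical guarantee for these games is their identifiability [1, Theorem 3]: after one round of play, the neighbors of each player and the signs of their influences can be recovered from data. Mathematically, this is support recovery for $\ell_1$-regularized logistic regression with known offsets. The difficulty is that the assumptions concern the Hessian at the true weights, whereas the optimality conditions hold at the estimate.

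Previous proofs handle this by first showing that the two points are close. The proof in [1] follows the primal-dual witness method [3, 4]. It solves an oracle problem on the true support, traps the solution in a ball by perturbing the Hessian, and bounds a Taylor remainder there. It then builds a dual certificate and invokes a lemma of [4] to return to the original problem. The general treatments in [5, 6] streamline this scheme, but retain the oracle problem, its error bound, and the certificate. Bach [7] reduces logistic regression to weighted least squares through self-concordant Taylor bounds and an analysis of Newton's method. Van de Geer and Müller [8] use the optimality conditions directly, after proving an oracle inequality that localizes the estimator.

We remove the localization step. Let $u$ be any change in the weights, $y$ the resulting change in the gradient, and $H$ the Hessian at the true weights. After a rescaling, we have

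$$\|y-Hu\|_\infty\le u^\top y,$$

however large $u$ is. At a minimizer, incoherence bounds $u^\top y$ by a small multiple of $\|Hu\|_\infty$, which is at most $\|y\|_\infty+u^\top y$. The resulting inequality is *linear* in $u^\top y$, so we can simply solve it. A remainder bound of order $\|u\|^2$ would instead give a quadratic inequality, whose large solutions require a separate argument to exclude.

Several ingredients are known. The quantity $u^\top y$ is the symmetrized Bregman divergence, which Huang and Zhang [9] bound through the optimality conditions. The scalar fact behind our inequality is a form of the self-concordance in [7], and is familiar in logistic bandits [10], [11, Lemma 31]. Our splitting of $u$ comes from the least squares Lasso, where incoherence is known both to exclude false positives [12, Chapter 7] and to imply the compatibility condition [13]. Our contribution is to bound the remainder by the divergence and close the resulting linear inequality. We have not found this argument in the literature.

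Finally, we examine the admissible regularization. Unlike [5, 6, 7], the theorem in [1] states only a lower limit on this parameter. We give a game in which all its conclusions fail for a large value, and prove the theorem on an interval containing every value that the original proof addresses. For completeness, we also give brief proofs of the two convergence theorems in the main text of [1]. These are independent of the identifiability result.

## 2 Basic model

We recall the setting of [1]. There are $n\ge2$ players and a finite action set $A$ with $|A|\ge 2$. Player $i$ has a mixed strategy $\sigma_i\in\Delta(A)$ and a type $z_i$ that is a linear function of the context. The matrix $W=(w_{ij})$ of influences has zero diagonal, and $j$ is a *neighbor* of $i$ if $w_{ij}\ne0$. The interaction graph is connected. In the absence of entropy regularization, the payoff of player $i$ is

$$\sigma_i^\top\big(\mathcal A_i(\sigma_{-i})-z_i\big),\qquad \mathcal A_i(\sigma_{-i})\triangleq\sum_{j\ne i}w_{ij}\sigma_j .$$

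A Nash equilibrium is *strict* (SNE) if every unilateral deviation lowers the deviator's payoff. It is *completely mixed* (CMNE) if every action has positive probability.

**Parameter estimation.** In the *one-shot* setting the actions are binary, and we know the scalar types $z_j^{(m)}$ on each of $M$ contexts. We regard the contexts as fixed. Let $\xi(s)=1/(1+e^{-s})$. The initial strategies are $\phi_j^{(m)}=\xi(z_j^{(m)})\in(0,1)$. Fix a player $i$ and a step size $\alpha>0$, and write

$$\Phi_m\triangleq(\phi_j^{(m)})_{j\ne i},\qquad b_m\triangleq\phi_i^{(m)}-\alpha z_i^{(m)},\qquad \sigma_m(w)\triangleq\xi(b_m+\alpha\Phi_m^\top w).$$

We observe independent actions $a_m\sim\mathrm{Bernoulli}(\sigma_m(w^*))$, where $w^*=(w_{ij}^*)_{j\neq i}$ holds the true influences on $i$. With $\ell(w)$ the average cross-entropy between $a_m$ and $\sigma_m(w)$, the estimator solves

$$\min_{w\in\mathbb R^{n-1}}\ \ell(w)+\lambda\|w\|_1. \tag{1}$$

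The loss is nonnegative and convex, with

$$\nabla\ell(w)=\frac{\alpha}{M}\sum_{m=1}^M(\sigma_m(w)-a_m)\Phi_m,\qquad 
\nabla^2\ell(w)=\frac{\alpha^2}{M}\sum_{m=1}^M\xi'(b_m+\alpha\Phi_m^\top w)\,\Phi_m\Phi_m^\top. \tag{2}$$

## 3 Game dynamics and convergence

Gradient play with a passive aggregator (LAG-GP/PA), which [1] adapts from [14], is the system

$$\dot q_i=\Pi_\Delta\big[q_i+\mathcal A_i(q_{-i})+\beta\dot r_i-z_i\big]-q_i,\qquad \dot r_i=\rho\,(\mathcal A_i(q_{-i})-r_i). \tag{3}$$

Here $\Pi_\Delta$ is the Euclidean projection onto $\Delta(A)$, and $\beta,\rho>0$ are the parameters denoted $\gamma,\lambda$ in [1]. A matrix is *stable* if its spectrum lies in the open left half-plane.

**Theorem 1 (LAG-GP/PA at a CMNE).** *Suppose that $W$ is stochastic. Then neither the linearization of (3) at a CMNE nor the following matrix is stable:*

$$\begin{bmatrix}(1+\beta\rho)W&-\beta\rho W\\ \rho W&-\rho I\end{bmatrix}. \tag{4}$$

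**Theorem 2 (LAG-GP/PA at an SNE).** *For any $W$, any $\beta,\rho>0$, and any SNE $q^*$, the point $(q_i^*,\mathcal A_i(q^*_{-i}))_{i\in[n]}$ is locally exponentially stable under (3).*

Theorem 1 of [1] asserts that the linearization is stable exactly when (4) is. This equivalence therefore holds because both sides are always false. Theorem 2 of [1] follows from our Theorem 2, which needs neither double stochasticity nor small $\beta\rho$.

## 4 Identifiability of the games

We now turn to the main result. Let $S$ be the set of neighbors of player $i$, let $d\ge1$ bound the number of neighbors of every player, and let $H\triangleq\nabla^2\ell(w^*)$. The assumptions of [1] are that, for each player,

$$\Lambda_{\min}(H_{SS})\ge\alpha^2C_{\min},\qquad |||H_{S^cS}H_{SS}^{-1}|||_\infty\le1-\gamma, \tag{5}$$

$$\Lambda_{\max}\Big(\frac1M\sum_{m=1}^M\Phi_m\Phi_m^\top\Big)\le C_{\max}. \tag{6}$$

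Here $C_{\min}>0$ and $\gamma\in(0,1]$, the symbols $\Lambda_{\min},\Lambda_{\max}$ denote extreme eigenvalues, and $|||\cdot|||_\infty$ is the largest $\ell_1$ norm of a row. Assumption (5) is vacuous when $S$ is empty.

**Theorem 3 (Recovery of signed neighborhoods).** *Suppose that (5) holds and*

$$0<\lambda\le\lambda_1\triangleq\frac{\alpha\gamma C_{\min}}{8d}.$$

*Then, with probability at least $1-2(n-1)\exp\big(-\gamma^2\lambda^2M/(8\alpha^2)\big)$,*

*(a) problem (1) has a unique solution $\hat w$, and*

*(b) $\hat w_{S^c}=0$ and $\displaystyle\|\hat w-w^*\|_2\le\frac{3\sqrt d\,\lambda}{2\alpha^2C_{\min}}$.*

Theorem 3 of [1] assumes (5), (6), and

$$M>\frac{80^2C_{\max}^2}{C_{\min}^4}\Big(\frac{2-\gamma}{\gamma}\Big)^4d^2\log n,\qquad 
\lambda\ge\lambda_0\triangleq\frac{8\alpha(2-\gamma)}{\gamma}\sqrt{\frac{\log n}{M}}. \tag{7}$$

Its proof also uses the inequality

$$\lambda\le\bar\lambda\triangleq\frac{\alpha C_{\min}^2}{10\,C_{\max}\,d}\cdot\frac{\gamma}{2-\gamma}. \tag{8}$$

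This follows from (7) when $\lambda=\lambda_0$, but not for every $\lambda\ge\lambda_0$. (Lemma R3 of [1], which that proof invokes, requires (8) with $100$ in place of $10$.) We recover the theorem with its original constants, on a longer interval than (8) allows.

**Corollary 4 (The theorem of Garg and Jaakkola).** *Suppose that (5) and (6) hold, and that $M$ satisfies (7). Then $\lambda_0<\bar\lambda\le\lambda_1/5$. For each $\lambda\in[\lambda_0,\lambda_1]$ and each player, the following hold except with probability at most $2\exp\big(-7\gamma^2\lambda^2M/(64\alpha^2)\big)\le2n^{-7}$:*

*(i) problem (1) has a unique solution;*

*(ii) every predicted neighbor is a true neighbor;*

*(iii) every $j$ with $|w_{ij}^*|\ge10\sqrt d\,\lambda/(\alpha^2C_{\min})$ is a predicted neighbor, with the correct sign.*

A union bound gives these conclusions for all players at once, at the cost of a factor $n$ in the failure probability. In particular, the whole signed graph is recovered when every nonzero influence meets the threshold in (iii). The upper limit on $\lambda$ is the only hypothesis absent from the printed statement in [1], and some such limit is necessary.

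**Proposition 5 (Failure under large regularization).** *For each $n\ge4$ there are a one-shot LAG and a value of $\lambda$ that satisfy (5), (6), and (7) for all large even $M$, but for which (i), (ii), and (iii) all fail for player 1 with probability tending to one as $M\to\infty$.*

Complete proofs appear in the supplementary material below.

---

# Supplementary Material

## A Convergence of dynamics

Both proofs use the fact that the projection in (3) is affine near the equilibrium.

*Proof of Theorem 1.* At a CMNE, $\mathcal A_i(q_{-i}^*)-z_i$ is a multiple of the all-ones vector, and adding such a multiple does not affect $\Pi_\Delta$. Moreover, $q_i^*$ lies in the relative interior of the simplex. Hence small deviations $\delta q_i,\delta r_i$ whose coordinates sum to zero obey

$$\delta\dot q=(1+\beta\rho)W\delta q-\beta\rho\,\delta r,\qquad \delta\dot r=\rho W\delta q-\rho\,\delta r,$$

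where $W$ acts on the player index. The matrix of this system is (4) with its upper right block replaced by $-\beta\rho I$. Since $W$ is stochastic, $Wv=v$ for some $v\neq0$. On the span of $(v,0)$ and $(0,v)$, both matrices act as

$$\begin{bmatrix}1+\beta\rho&-\beta\rho\\ \rho&-\rho\end{bmatrix}.$$

The determinant is $-\rho<0$, so both have a positive eigenvalue. ∎

*Proof of Theorem 2.* The payoff is linear in $\sigma_i$. Strictness therefore implies that $q_i^*$ is a vertex $e_a$, and that coordinate $a$ of $\mathcal A_i(q^*_{-i})-z_i$ strictly exceeds the others. Now $\Pi_\Delta(x)=e_a$ exactly when $(x-e_a)^\top(e_{a'}-e_a)\le0$, that is, $x_a-x_{a'}\ge1$, for all $a'\ne a$. At the equilibrium we have $\dot r_i=0$, so the argument of $\Pi_\Delta$ in (3) satisfies these inequalities strictly. By continuity, $\dot q_i=q_i^*-q_i$ throughout a neighborhood. There (3) is affine and block triangular, with eigenvalues $-1$ and $-\rho$. ∎

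## B Identifiability of one-shot LAGs

**Normalization.** We keep the offsets $b_m$ fixed, and replace $w$ by $\alpha w$ and $\lambda$ by $\lambda/\alpha$. This preserves problem (1) and replaces $H$ by $H/\alpha^2$. It therefore suffices to prove Theorem 3 for $\alpha=1$ and arbitrary offsets.

**Standard facts.** We use two.

1. Hoeffding's inequality [15]: an average of $M$ independent centered variables, each confined to an interval of length one, exceeds $\varepsilon$ in absolute value with probability at most $2e^{-2M\varepsilon^2}$.
2. The optimality condition for (1): any minimizer $\hat w$ satisfies $\nabla\ell(\hat w)=-\lambda\kappa$, where $\|\kappa\|_\infty\le1$ and $\kappa_j\hat w_j=|\hat w_j|$ for all $j$.

**Analysis.** We begin with the global bound on the remainder.

**Lemma R1.** *Let $\alpha=1$. For every $u\in\mathbb R^{n-1}$, the vector $y=\nabla\ell(w^*+u)-\nabla\ell(w^*)$ satisfies*

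$$\|y-Hu\|_\infty\le u^\top y .$$

*Proof.* For real $s$ and $\delta$, the mean value theorem gives $\xi(s+\delta)-\xi(s)=\delta\,\xi'(\bar s)$ with $\bar s$ between $s$ and $s+\delta$. We have $\xi'=\xi(1-\xi)$, the map $x\mapsto x(1-x)$ is 1-Lipschitz on $[0,1]$, and $\xi$ is increasing. Hence

$$|\xi(s+\delta)-\xi(s)-\delta\,\xi'(s)|\ \le\ |\delta|\,|\xi(\bar s)-\xi(s)|\ \le\ \delta\,\big(\xi(s+\delta)-\xi(s)\big).$$

Take $s=b_m+\Phi_m^\top w^*$ and $\delta=\Phi_m^\top u$, and average over $m$. By (2), the right side averages to $u^\top y$. Since $\|\Phi_m\|_\infty\le1$, the left side averages to at least $\|y-Hu\|_\infty$. ∎

*Proof of Theorem 3.* Let $\alpha=1$ and $g=\nabla\ell(w^*)$. By (2), Hoeffding's inequality, and a union bound over coordinates, $\|g\|_\infty\le\gamma\lambda/4$ with the stated probability. We work on this event.

The objective in (1) is continuous and coercive, so it has a minimizer. Let $\hat w$ be any minimizer, and set

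$$u=\hat w-w^*,\qquad y=\nabla\ell(\hat w)-g=-\lambda\kappa-g,\qquad B=u^\top y,\qquad t=\|\hat w_{S^c}\|_1 .$$

Then $\|y\|_\infty\le5\lambda/4$, and Lemma R1 gives $\|y-Hu\|_\infty\le B$.

*Splitting the error.* Write $u=p+h$, where $p_S=H_{SS}^{-1}(Hu)_S$ and $p_{S^c}=0$. The eigenvalue bound in (5) gives

$$\|p\|_2\le\frac{\sqrt d}{C_{\min}}\|Hu\|_\infty\le\frac{\sqrt d}{C_{\min}}\Big(\frac{5\lambda}4+B\Big). \tag{9}$$

The other part satisfies $(Hh)_S=0$ and $h_{S^c}=\hat w_{S^c}$. Thus $h_S=-(H_{S^cS}H_{SS}^{-1})^\top\hat w_{S^c}$, and the incoherence bound in (5) gives $\|h_S\|_1\le(1-\gamma)t$. Consequently $\|h\|_1\le2t$ and $\kappa^\top h\ge t-\|h_S\|_1\ge\gamma t$, so

$$-h^\top y=\lambda\kappa^\top h+g^\top h\ge\frac{\gamma\lambda}{2}\,t. \tag{10}$$

*Bounding the remainder.* By (10), we have $h^\top y\le0$. Using (9) and $\lambda d/C_{\min}\le\gamma/8$, we get

$$B\ \le\ p^\top y\ \le\ \frac{5\lambda}{4}\sqrt d\,\|p\|_2\ \le\ \frac{5\gamma}{32}\Big(\frac{5\lambda}4+B\Big).$$

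Solving for $B$ and using $\gamma\le 1$ yields $B\le25\gamma\lambda/108<\gamma\lambda/4$.

*Excluding non-neighbors.* Since $(Hh)_S=0$ and $p_{S^c}=0$, we have $h^\top Hu=h^\top Hh\ge0$. Applying (10) again,

$$\frac{\gamma\lambda}{2}\,t\ \le\ -h^\top y\ \le\ h^\top(Hu-y)\ \le\ 2B\,t .$$

As $2B<\gamma\lambda/2$, this forces $t=0$. Hence $h=0$ and $u=p$, and (9) gives $\|u\|_2\le3\sqrt d\,\lambda/(2C_{\min})$. This proves (b) for every minimizer.

*Uniqueness.* Since $H_{SS}$ is positive definite, the vectors $(\Phi_m)_S$ span $\mathbb R^S$. As $\xi'>0$, (2) shows that $\ell$ is strictly convex on the subspace $\{w:w_{S^c}=0\}$. All minimizers lie in this subspace, so (a) follows. ∎

It remains to compare constants with [1], and to show that $\lambda$ must be bounded above.

*Proof of Corollary 4.* Substituting the bound on $M$ from (7) into $\lambda_0$ gives $\lambda_0<\bar\lambda$. Since $\xi'\le1/4$, applying (2), (5), and (6) to any player who has a neighbor gives $C_{\min}\le C_{\max}/4$. Thus $\bar\lambda\le\alpha\gamma C_{\min}/(40d)=\lambda_1/5$.

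For $\lambda\in[\lambda_0,\lambda_1]$, the exponent $E=\gamma^2\lambda^2M/(8\alpha^2)$ is at least $8\log n$. The failure probability in Theorem 3 is therefore at most $2ne^{-E}\le2e^{-7E/8}\le2n^{-7}$. Claims (i) and (ii) are part of that theorem. For $j$ as in (iii), its error bound gives $|\hat w_j-w_{ij}^*|<|w_{ij}^*|$, so $\hat w_j$ is nonzero and has the sign of $w_{ij}^*$. ∎

*Proof of Proposition 5.* Let $\alpha=1$ and $\lambda=2/5$. We use two linearly independent contexts, I and II, each occurring $M/2$ times, so the types can be prescribed freely on each. Choose them as follows.

| Context | $\xi(z_1)-z_1$ | $\phi_2$ | $\phi_j$ for $j\ge3$ |
|---|---|---|---|
| I | $-100$ | $1/2$ | $1/4$ |
| II | $-50$ | $1/2$ | $3/4$ |

This is possible because $z\mapsto\xi(z)-z$ maps onto $\mathbb R$. In both contexts $z_1>50$, so $\phi_1>0.99$. Set $w_{12}^*=200$ and $w_{i1}^*=1$ for $i\ge2$, and let all other influences vanish. The graph is connected and $d=1$.

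We check the assumptions with $C_{\min}=1/32$, $\gamma=1/5$, and $C_{\max}=n$. The true logits of player 1 are $0$ and $50$. With $\eta=\xi'(50)<0.01$, its Hessian satisfies

$$H_{22}=\frac{1+4\eta}{32},\qquad \frac{H_{j2}}{H_{22}}=\frac{1+12\eta}{2+8\eta}<\frac45\quad(j\ge3).$$

The true logits of any other player lie in $[0,3]$. Its Hessian therefore satisfies $H_{11}\ge0.99^2\,\xi'(3)>1/32$, and $0\le H_{j1}/H_{11}\le0.75/0.99<4/5$ for each non-neighbor $j$. This verifies (5). Assumption (6) holds because $\|\Phi_m\|_2^2\le n$, and (7) holds for large $M$.

Let $\bar a_{\rm I}$ and $\bar a_{\rm II}$ be the average actions of player 1 in the two contexts. With probability tending to one, $|\bar a_{\rm I}-1/2|\le0.01$ and $\bar a_{\rm II}\ge0.99$. On this event, (2) gives

$$|\partial_2\ell(w)|=\tfrac14\big|\bar a_{\rm I}+\bar a_{\rm II}-\sigma_{\rm I}(w)-\sigma_{\rm II}(w)\big|<0.38<\lambda\quad\text{for every }w,$$

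$$-\partial_3\ell(0)=\tfrac18\big(\bar a_{\rm I}-\xi(-100)\big)+\tfrac38\big(\bar a_{\rm II}-\xi(-50)\big)>0.43>\lambda .$$

By the first inequality, every minimizer has $\hat w_2=0$. Since $w_{12}^*=200$ exceeds the threshold $10\lambda/C_{\min}=128$, claim (iii) fails. By the second inequality, $0$ is not a minimizer. Every minimizer thus has $\hat w_j\ne0$ for some $j\ge3$, and (ii) fails. Finally, moving half of this weight to another coordinate $j'\ge3$ preserves the loss and does not increase the penalty, so (i) fails. ∎
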